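# A Factorial Threshold for Sampled Ergodic Convergence in Bilevel Dynamical Equilibrium Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the penalized equilibrium system of Chbani, Mazgouri and Riahi, under their Fitzpatrick integrability condition and maximal monotonicity of the limit operator. The time averages of a trajectory $x$ then converge weakly to a solution of the bilevel problem, however fast the penalty $\beta$ grows. We show that averages of sampled values behave differently. Let $c>1$, let $\beta$ be of class $C^1$, and suppose that $t^{1-1/c}\dot\beta(t)/(\beta(t)\ln t)$ has a limit in $[0,+\infty]$. The means of the values $x(k^c)$ converge weakly to a solution, for all such systems with a 3-monotone lower-level bifunction, if and only if $c$ is not an integer and $\beta(k^c)=(k!)^{o(1)}$. Above this threshold we construct infinite-dimensional systems, with a quadratic penalty and an unbounded upper-level operator, whose sampled means diverge or converge to a non-solution. If the lower-level bifunction is only monotone, this can already happen for $\beta(t)=(1+t)^9$, along any prescribed times whose gaps tend to infinity.

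*Keywords:* Bilevel Ky Fan minimax inequality, exterior penalization, nonlinear ergodic theorem, sparse sampling, 3-monotone bifunction.

*2020 Mathematics Subject Classification:* 34G25, 47H05, 47H25.

## 1. Introduction

Consider a closed convex subset $K$ of a real Hilbert space $H$ and two monotone equilibrium bifunctions $f,g\colon K\times K\to\mathbb R$. Write $S_f=\{x\in K: f(x,y)\ge0\ \forall y\in K\}$. Chbani, Mazgouri and Riahi [11] approach the solution set $S$ of the bilevel problem

$$\text{(BFMI)}\qquad\text{find }\bar x\in S_f\text{ with } g(\bar x,y)\ge0\quad\forall y\in S_f \tag{1}$$

through the trajectories of

$$\text{(EDES)}\qquad \beta(t)f(x(t),y)+g(x(t),y)+\langle\dot x(t),y-x(t)\rangle\ge0\quad\forall y\in K. \tag{2}$$

Their Theorem 4.6 states that $\frac1t\int_0^t x(s)\,ds$ converges weakly to a point of $S$, provided that $\beta$ is large enough in an integral sense. It extends theorems of Baillon and Brézis [4] and of Attouch and Czarnecki [3]. Related results for operators are found in [2, 7, 15]. The theorem places no upper bound on $\beta$, and the first numerical example of [11] favours strong penalties.

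We ask how far this theorem survives when the trajectory is observed only at sparse times, so that the integral is replaced by

$$X_n=\frac1n\sum_{k=1}^n x(k^c),\qquad c>1. \tag{3}$$

For linear contractions, mean ergodic theorems along fractional powers are classical; see Blum and Eisenberg [5], Boshernitzan, Kolesnik, Quas and Wierdl [6], and, for power bounded operators, Eisner and Müller [12]. For nonlinear contractions, Brézis and Browder [9] and Bruck [10] treat strongly regular summation methods. These do not include (3), because the gaps between the times $k^c$ tend to infinity. Alvarez and Peypouquet [1] transfer convergence of general means from orbits to almost-orbits. As our examples show, however, a trajectory of (2) need not be an almost-orbit of the limit flow.

The answer depends on how much the penalty increases between two observations. Suppose first that $f$ is 3-monotone, as it is when the lower level is a convex minimization problem. In Theorem 3.3 we prove that, for noninteger $c$, the means (3) converge weakly to a solution whenever

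$$\frac{|\dot\beta(t)|}{\beta(t)}=o\big(t^{1/c-1}\ln t\big). \tag{4}$$

Theorem 4.3 gives the matching counterexample. If $\dot\beta/\beta$ is eventually at least a positive multiple of $t^{1/c-1}\ln t$, the means can diverge. This occurs although $S$ is a singleton and the penalty is half the squared distance to a hyperplane. For regular $\beta$, the two results combine into the equivalence of Theorem 5.1. Theorem 4.4 shows that 3-monotonicity cannot be weakened to monotonicity.

As in [2], [3, Theorem 2.1] and [11, Section 5.1], our qualification hypothesis is maximal monotonicity of the limit operator. In the proof of [11, Theorem 4.6], maximality is obtained from the sufficient condition that $\mathbb R_+(K-S_f)$ be a closed subspace. Our examples satisfy maximality, but not this sufficient condition.

Section 2 fixes the hypotheses and recalls the basic estimates. Sections 3 and 4 contain the convergence theorem and the counterexamples. Section 5 states the threshold and shows that it disappears for bounded upper-level operators and penalties of quadratic growth.

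## 2. Preliminaries

### 2.1. Admissible systems

We use the conditions of [11] on a bifunction $f\colon K\times K\to\mathbb R$:

- (H$_1$) $f(x,x)=0$;
- (H$_2$) $f(x,y)+f(y,x)\le0$;
- (H$_3$) $\limsup_{\mu\searrow0}f(x+\mu(x'-x),y)\le f(x,y)$;
- (H$_4$) $f(x,\cdot)$ is convex and lower semicontinuous.

Here $x,x',y$ range over $K$. The bifunction is *3-monotone* if $f(x,y)+f(y,z)+f(z,x)\le0$ on $K^3$. This holds for $f(x,y)=\psi(y)-\psi(x)$. For $x\in K$, the associated operator and the equilibrium Brézis–Haraux transform are

$$A^f x=\{\xi\in H: f(x,y)\ge\langle\xi,y-x\rangle\ \forall y\in K\},\qquad \mathcal G_f(x,p)=\sup_{y\in K}\{\langle p,y-x\rangle+f(y,x)\}.$$

We call (2) *admissible* if $f$ and $g$ satisfy (H$_1$)–(H$_4$), $\beta\colon[0,\infty)\to(0,\infty)$ is continuous, $\operatorname{dom}A^g=K$, the operator $A_\infty=A^g+N_{S_f}$ is maximal monotone and has a zero, and

$$(\mathcal C_2)\qquad\int_0^\infty\beta(t)\,\mathcal G_f\Big(z,\frac p{\beta(t)}\Big)dt<\infty\qquad\forall z\in S_f,\ \forall p\in N_{S_f}(z).$$

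This is condition (26) of [11]. For an admissible system, $S=A_\infty^{-1}(0)$. Indeed, a zero of $A_\infty$ clearly solves (1). Conversely, a solution $\bar x$ satisfies $\langle\zeta,\bar x-z\rangle\le g(z,\bar x)\le0$ for all $(z,\zeta)\in A_\infty$, and maximality applies.

A *trajectory* is a locally absolutely continuous map $x\colon[0,\infty)\to K$ satisfying (2) for almost every $t$.

### 2.2. Basic estimates

Put $M_a x(t)=\frac1a\int_0^a x(t+s)\,ds$. The next lemma follows the arguments of [3, 11]. We include the proof because we need uniformity in $t$.

**Lemma 2.1.** *Let $x$ be a trajectory of an admissible system.*

(i) *For $z\in S$ there is $\gamma\in L^1(0,\infty)$ such that, almost everywhere,*
$$\Big|\frac d{dt}\frac12\|x-z\|^2\Big|\le\gamma,\qquad 0\le-\beta f(x,z)\le\gamma.$$

(ii) *There is $\bar x\in S$ such that $M_ax(t)\rightharpoonup\bar x$ as $a\to\infty$, uniformly in $t\ge0$.*

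*Proof.* Let $z\in S_f$, $\xi\in A^gz$, $p\in N_{S_f}(z)$ and $h=\frac12\|x-z\|^2$. Testing (2) at $z$ gives

$$\dot h+\langle\xi+p,x-z\rangle\le\beta f(x,z)+\langle p,x-z\rangle\le\beta\,\mathcal G_f(z,p/\beta). \tag{5}$$

If $z\in S$, choose $\xi=-p$. The first inequality then yields $2\dot h\le\beta f(x,z)+\beta\mathcal G_f(z,2p/\beta)$. Since $f(x,z)\le0$ and $h\ge0$, we obtain $\dot h\in L^1$. Thus (i) holds with $\gamma=2|\dot h|+\beta\mathcal G_f(z,2p/\beta)$, and $x$ is bounded.

Now average (5) over $[t,t+a]$. Any weak limit $X$ of means $M_{a_n}x(t_n)$ with $a_n\to\infty$ satisfies $\langle\zeta,X-z\rangle\le0$ for all $(z,\zeta)\in A_\infty$. Hence $X\in S$. If $X,X'$ are two such limits, then $\langle x(t),X-X'\rangle$ converges by (i). Its limit equals both $\langle X,X-X'\rangle$ and $\langle X',X-X'\rangle$, so $X=X'$. □

## 3. Weak convergence of sampled means

In this section $x$ is a trajectory of an admissible system with $f$ 3-monotone. After a translation we may assume $0\in S$, and we take $\gamma$ from Lemma 2.1 with $z=0$. The symbol $\mathbb E$ denotes the uniform average over a finite set or an interval.

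### 3.1. Correlations and exponential sums

For an autonomous flow, $\|x(t+r)-x(t)\|$ is nonincreasing in $t$. This fact underlies the classical nonlinear ergodic theorems, and the next lemma measures its failure for (2). For $r\ge0$, set

$$\chi_r(t)=\langle x(t),x(t+r)\rangle,\qquad \theta(t,r)=\exp|\ln\beta(t+r)-\ln\beta(t)|.$$

**Lemma 3.1.** *For every $r\ge0$ and almost every $t$,*

$$\frac d{dt}\frac12\|x(t+r)-x(t)\|^2\le(\theta(t,r)-1)\big(\gamma(t)+\gamma(t+r)\big), \tag{6}$$

$$\dot\chi_r(t)\ge-\theta(t,r)\big(\gamma(t)+\gamma(t+r)\big). \tag{7}$$

*Proof.* Name the two times $t',t''$ so that $\beta(t')\ge\beta(t'')$. Test (2) at each time with the position at the other, and add. By monotonicity, the left side of (6) is at most $(\beta(t')-\beta(t''))f(x(t'),x(t''))$. Since $f$ is 3-monotone and $0\in S_f$,

$$f(x(t'),x(t''))\le-f(x(t''),0)-f(0,x(t'))\le\gamma(t'')/\beta(t'').$$

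This proves (6). Expanding the square and using Lemma 2.1(i) gives (7). □

We recall two estimates for a smooth real function $\phi$ on an interval whose integer points form a set $B$ of cardinality $N$. If $\phi'$ is monotone and stays at distance at least $\lambda$ from $\mathbb Z$, the Kusmin–Landau inequality [14, Theorem 2.1] gives $\mathbb E_{k\in B}e^{2\pi i\phi(k)}=O(1/(N\lambda))$. If $m\ge2$ and $|\phi^{(m)}|\asymp\lambda$, van der Corput's estimate [17, Theorems 5.9, 5.11, 5.13] gives

$$\mathbb E_{k\in B}e^{2\pi i\phi(k)}=O\big(\lambda^{1/(2q-2)}+N^{-2/q}\lambda^{-1/(2q-2)}\big),\qquad q=2^{m-1}. \tag{8}$$

**Lemma 3.2.** *Fix a noninteger $c>1$ and an integer $j\ge1$. Let $B_n\subset[n,2n]$ consist of $N_n=n^{1-o(1)}$ consecutive integers. Let $(\omega_n)$ be bounded, with $|\omega_n|N_nn^{c-2}\to\infty$. Then*

$$\mathbb E_{k\in B_n}e^{i\omega_n((k+j)^c-k^c)}\to0.$$

*Proof.* Put $F=|\omega_n|n^{c-1}$ and $\phi(y)=\omega_n((y+j)^c-y^c)/2\pi$. As $c\notin\mathbb N$, we have $|\phi^{(m)}|\asymp Fn^{-m}$ on $[n,2n]$ for each $m\ge1$.

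If $F\le n^{1/2}$, the Kusmin–Landau inequality gives the bound $O(n/(FN_n))=o(1)$. Otherwise choose $m\ge2$ with $n^{-3/2}<Fn^{-m}\le n^{-1/2}$. Only finitely many values of $m$ occur. Both terms in (8) tend to zero, since $2/q>3/(4q-4)$ for $q\ge2$. □

### 3.2. Convergence below the threshold

Condition (4) allows the factor $\theta$ in (7) to be unbounded, so the total error need not be small. We therefore work on short blocks of time. The price is that one band of frequencies escapes Lemma 3.2. We choose the block length so that this band carries little energy.

**Theorem 3.3.** *Let* (2) *be admissible with $f$ 3-monotone. Let $c>1$ be a noninteger, and let $\beta\in C^1$ satisfy* (4). *Then, for every trajectory, the means* (3) *converge weakly to the point $\bar x\in S$ of Lemma 2.1.*

*Proof.* By (4), $\ln\beta$ is Lipschitz. Integrating (6) shows that $x$ is uniformly continuous; let $\omega_x$ be its modulus of continuity. Set

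$$t_k=k^c,\qquad T=n^c,\qquad\Delta=n^{c-1},\qquad J=[T/2,(3n)^c].$$

Throughout, $n\to\infty$, and implied constants do not depend on $n$.

**Step 1. Choice of scales.** By (4), $\varepsilon_n:=\Delta\sup_J|\dot\beta/\beta|/\ln n\to0$. Put $\eta_n=\varepsilon_n^{1/2}+(\ln n)^{-1/2}$ and $Q=n^{\eta_n}$. Then $Q\to\infty$, and for each fixed $C_1$ and all large $n$,

$$\theta(t,r)\le n^{C_1\varepsilon_n}\le Q\qquad\text{if } t,t+r\in J,\quad 0\le r\le C_1\Delta. \tag{9}$$

On $L^2(\mathbb R;H)$, complexified, $M_a$ has the Fourier multiplier $\mu(a\omega)$, where $\mu(\omega)=(e^{i\omega}-1)/(i\omega)$. For $a<a'$,

$$|\mu(a\omega)-\mu(a'\omega)|\le4\min\{a'|\omega|,\ 1,\ 1/(a|\omega|)\}. \tag{10}$$

Let $i_*=\lfloor\eta_n^{-1/2}\rfloor$ and $a_i=\Delta Q^{-5i-2}$ for $0\le i\le i_*$. By (10), the sum $\sum_{i=1}^{i_*}|\mu(a_i\omega)-\mu(a_{i-1}\omega)|^2$ is bounded by an absolute constant. Apply Plancherel's theorem to $\tilde x=x\mathbf 1_J$. For some $i\in\{1,\dots,i_*\}$ we obtain

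$$\|(M_{a_i}-M_{a_{i-1}})\tilde x\|_{L^2}^2=O(T/i_*)=o(T). \tag{11}$$

Fix this $i$ and put

$$R=Q^{5i},\qquad a=a_i=\frac{\Delta}{Q^2R},\qquad \ell=\frac{Q^2\Delta}R,\qquad a'=a_{i-1}=\frac{Q^3\Delta}R.$$

Then $Q^5\le R\le n^{5\sqrt{\eta_n}}=n^{o(1)}$. Hence $a\to\infty$ and $a<\ell<a'\le\Delta$.

Let $d_k=x(t_k)-M_\ell x(t_k)$. In Steps 2–4 we prove that, for each fixed $j\ge1$,

$$\mathbb E_{n\le k<2n}\langle d_k,d_{k+j}\rangle\to0. \tag{12}$$

**Step 2. Comparison with earlier and later times.** Put $r_k=t_{k+j}-t_k$. There is $C_1$ such that $0\le r_k+\sigma\le C_1\Delta$ for $n\le k<2n$ and $|\sigma|\le\ell$.

Divide $\{n,\dots,2n-1\}$ into blocks $B$ of $N=\lfloor n/R\rfloor$ consecutive integers, discarding fewer than $N=o(n)$ indices. The number of blocks is comparable to $R$. Let $L=N\Delta\asymp T/R$. For a block with first element $k'$ and last element $k''$, set

$$I_B^-=[t_{k'}-L,\,t_{k'}],\qquad I_B^+=[t_{k''}+\ell,\,t_{k''}+\ell+L],\qquad J_B=[t_{k'}-L,\,t_{k''}+2L].$$

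The intervals $J_B$ lie in $J$, have length $O(L)$, and have bounded overlap. Since $\Delta=o(L)$, all times used below for the block $B$ lie in $J_B$.

For $s,s'\in[0,\ell]$ and $|\sigma|\le\ell$, define

$$\Phi(s,s')=\mathbb E_B\mathbb E_{k\in B}\langle x(t_k+s),x(t_{k+j}+s')\rangle,\qquad \Psi^\pm(\sigma)=\mathbb E_B\mathbb E_{k\in B}\mathbb E_{t\in I_B^\pm}\chi_{r_k+\sigma}(t).$$

The inner product in $\Phi$ is $\chi_{r_k+s'-s}(t_k+s)$, and $t_k+s$ lies between $I_B^-$ and $I_B^+$. Moreover, $2Q\,\mathbb E_B\int_{J_B}\gamma=O(Q/R)=o(1)$. Thus (7) and (9) give, uniformly in $s,s'$,

$$\Psi^-(s'-s)-o(1)\le\Phi(s,s')\le\Psi^+(s'-s)+o(1). \tag{13}$$

**Step 3. The functions $\Psi^\pm$ are almost constant.** Fix $\varepsilon\in(0,1)$. In the second factor of $\chi_{r_k+\sigma}(t)$, insert

$$\tilde x=(\tilde x-M_\varepsilon\tilde x)+(M_\varepsilon-M_a)\tilde x+(M_a-M_{a'})\tilde x+M_{a'}\tilde x.$$

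The first term contributes $O(\omega_x(\varepsilon))$ to $\Psi^\pm(\sigma)$. By the Cauchy–Schwarz inequality, bounded overlap and (11), the third contributes

$$O\big((RL)^{-1/2}\|(M_a-M_{a'})\tilde x\|_{L^2}\big)=o(1).$$

The fourth term is $O(1/a')$-Lipschitz, so its contribution varies by $O(\ell/a')=O(1/Q)$ as $\sigma$ varies.

In the second term we may replace $\tilde x$ by $x\mathbf 1_{J_B}$, whose $L^2$ norm is $O(\sqrt L)$. Average first over $k\in B$, and then apply the Cauchy–Schwarz inequality and Plancherel's theorem. The contribution of $B$ is at most a constant times

$$\sup_{\omega\in\mathbb R}\ |\mu(\varepsilon\omega)-\mu(a\omega)|\ \big|\mathbb E_{k\in B}e^{i\omega r_k}\big|.$$

By (10), the product is at most $4/Q$ if $|\omega|\le1/(Qa)$, and at most $4\varepsilon$ if $|\omega|\ge\varepsilon^{-2}$. In the remaining range, $|\omega|Nn^{c-2}\ge QRN/n\ge Q/2$. There Lemma 3.2 shows that the product tends to zero, uniformly in $\omega$ and $B$. Letting $n\to\infty$ and then $\varepsilon\to0$, we conclude that

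$$\sup_{|\sigma|\le\ell}|\Psi^\pm(\sigma)-\Psi^\pm(0)|\to0. \tag{14}$$

**Step 4. The two bounds agree.** Let $0\le r\le C_1\Delta$. The function $\chi_r$ is bounded. By (7) and (9), its negative variation on $\{t: t,t+r\in J\}$ is $O(Q)$, so its total variation there is also $O(Q)$. Hence

$$V_B(r):=\big|\mathbb E_{I_B^+}\chi_r-\mathbb E_{I_B^-}\chi_r\big|\qquad\text{satisfies}\qquad\sum_BV_B(r)=O(Q).$$

It follows that

$$\frac1\ell\int_0^\ell|\Psi^+(\sigma)-\Psi^-(\sigma)|\,d\sigma\le\frac1\ell\int_0^{C_1\Delta}\mathbb E_BV_B(r)\,dr=O\Big(\frac{Q\Delta}{R\ell}\Big)=O(1/Q).$$

With (13) and (14), this gives $\Phi(s,s')=\Psi^-(0)+o(1)$ uniformly. Therefore

$$\mathbb E_B\mathbb E_{k\in B}\langle d_k,d_{k+j}\rangle=\mathbb E_{s,s'\in[0,\ell]}\big[\Phi(0,0)-\Phi(s,0)-\Phi(0,s')+\Phi(s,s')\big]\to0,$$

which proves (12).

**Step 5. Conclusion.** The scale $\ell$ does not depend on $j$, so van der Corput's differencing argument applies. For each fixed $m$, (12) gives

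$$\big\|\mathbb E_{n\le k<2n}d_k\big\|^2\le\mathbb E_{n\le k<2n}\Big\|\frac1m\sum_{j=0}^{m-1}d_{k+j}\Big\|^2+o(1)\le\frac{4\sup\|x\|^2}{m}+o(1).$$

Thus $\mathbb E_{n\le k<2n}d_k\to0$. Since $\ell\to\infty$, Lemma 2.1(ii) yields $\mathbb E_{n\le k<2n}x(t_k)\rightharpoonup\bar x$.

For $y\in H$, the numbers $D_n=|\sum_{k<n}\langle x(t_k)-\bar x,y\rangle|$ therefore satisfy $D_n\le D_{\lfloor n/2\rfloor}+o(n)$. Hence $D_n=o(n)$, that is, $X_n\rightharpoonup\bar x$. □

## 4. Trajectories with prescribed sampled values

Fix an increasing sequence of positive times $(s_k)$ with $\delta_k:=s_{k+1}-s_k\to\infty$, and arbitrary numbers $\alpha_k\in[0,1]$. We look for an admissible system, a trajectory $x$ and a vector $e\ne0$ such that

$$(\mathcal P)\qquad S=\{0\},\qquad x(s_k)-\alpha_ke\rightharpoonup0,\qquad x(t)\rightharpoonup0\ \text{ as }\ \inf_k|t-s_k|\to\infty.$$

Deleting finitely many $s_k$ does not affect $(\mathcal P)$. Put $p_k=s_k+\delta_k/4$ and $q_k=s_{k+1}-\delta_k/4$. We call a pair $s<t$ *long* if $[s,t]$ contains some $[p_k,q_k]$, and *short* otherwise. Being short is an open condition.

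### 4.1. A realization principle

Following an idea of Genel and Lindenstrauss [13], we prescribe the trajectory first and obtain the operator by extension. The main component of the trajectory is a unit curve. It is stationary on short pairs, and it weakly follows the time-reversed adjoint of the limit flow.

**Lemma 4.1.** *There are a separable Hilbert space $E$, a bounded linear operator $\Lambda$ on $E$ with $\langle\Lambda z,z\rangle>0$ for $z\ne0$, a vector $e_0\neq0$ and a constant $C_0$ with the following property. Whenever all $\delta_k\ge16$, there is a $C^1$ curve $U\colon[0,\infty)\to E$ with $\|U\|=1$ and $\|\dot U\|\le C_0$ such that:*

(i) *$\dot U(t)-\Lambda^*U(t)\rightharpoonup0$ as $t\to\infty$;*

(ii) *$U(s_k)-\alpha_ke_0\rightharpoonup0$, and $U(t)\rightharpoonup0$ as $\inf_k|t-s_k|\to\infty$;*

(iii) *$\langle U(s),U(t)\rangle=\vartheta(t-s)$ for all short pairs, for a function $\vartheta\le1$.*

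*Proof.* Let $E_1$ consist of the real functions in $L^2(\mathbb R)$ whose Fourier transform is supported in $[-1,1]$. Let $P$ be the $L^2$-orthogonal projection onto $E_1$. Give $E_1$ the equivalent norm $\|z\|^2=\int z^2\varpi$, where $\varpi=(3+\tanh)/4$. Then $P\colon L^2\to E_1$ is a contraction. The operator $Dz=-z'$ is bounded on $E_1$, and

$$\langle Dz,z\rangle=\tfrac12\int z^2\varpi'>0\qquad(z\ne0).$$

Set $E=E_1\times L^2(\mathbb R)$ and $\Lambda=D^*\times\mathrm{Id}$. Choose $0\le\varphi\in C_c^\infty(-1,1)$ with $\|\varphi\|_{L^2}=1$, and put $\varphi_t=\varphi(\cdot-t)$. The vector $e_0=(P\varphi,0)$ is nonzero, since $\int\varphi>0$.

Let $R_k=\min(\delta_{k-1},\delta_k)/8$, with $\delta_0=\delta_1$, and let $I_k=[s_k-R_k,s_k+R_k]$. Define contractions $V_k\colon L^2(I_k)\to E_1$ by $V_k\zeta=\alpha_kP(\zeta(\cdot+s_k))$. For compactly supported $\zeta\in L^2(\mathbb R)$, write $\zeta_k=\zeta\mathbf 1_{I_k}$ and $\zeta_0=\zeta-\sum_{k\ge1}\zeta_k$. Using the standard completion of a contraction to an isometry, set

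$$W\zeta=\Big(\sum_{k\ge1}V_k\zeta_k,\ \ \zeta_0+\sum_{k\ge1}(\mathrm{Id}-V_k^*V_k)^{1/2}\zeta_k\Big).$$

Then

$$\langle W\zeta,W\tilde\zeta\rangle=\langle\zeta,\tilde\zeta\rangle_{L^2}+\sum_{k\ne l}\langle V_k\zeta_k,V_l\tilde\zeta_l\rangle. \tag{15}$$

Define $U(t)=W\varphi_t$. An interval of length $4$ meets at most one $I_k$. Hence $U$ is locally an isometric image of $t\mapsto\varphi_t$. In particular it is $C^1$, with $\|U\|=1$ and $\|\dot U\|=\|\varphi'\|_{L^2}=:C_0$.

If the supports of $\varphi_s$ and $\varphi_t$ meet $I_k$ and $I_l$ respectively, with $k<l$, then $s\le p_k$ and $t\ge q_k$. So (15) gives (iii), with $\vartheta(r)=\langle\varphi,\varphi_r\rangle_{L^2}$.

The second components of $U(t)$ and $\dot U(t)$ are bounded, and their supports escape to $+\infty$. They therefore tend weakly to zero. If $s_k$ is a point of the sequence nearest to $t$, the first components are

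$$U_1(t)=\alpha_kP\big(\mathbf 1_{[-R_k,R_k]}\varphi_{t-s_k}\big),\qquad\dot U_1(t)=-\alpha_kP\big(\mathbf 1_{[-R_k,R_k]}\varphi'_{t-s_k}\big).$$

Both tend weakly to zero as $|t-s_k|\to\infty$. For $|t-s_k|\le R_k-1$ the cutoff has no effect, so $\dot U_1=DU_1$ there, and $U_1(s_k)=\alpha_kP\varphi$. Since $R_k\to\infty$, (i) and (ii) follow. □

On long pairs this curve may violate monotonicity. We compensate with a small finite-dimensional component, on which the penalty acts.

**Proposition 4.2.** *Let $K_1\subset\mathbb R^d$ be closed and convex, with $0\in K_1$ and $K_1\setminus\{0\}\subset\{y:y_d>0\}$. Let $f_1\colon K_1\times K_1\to\mathbb R$ satisfy* (H$_1$)–(H$_4$), *$S_{f_1}=\{0\}$, and $(\mathcal C_2)$ for a continuous $\beta>0$. Let $v\colon[0,\infty)\to K_1\setminus\{0\}$ be locally absolutely continuous with $v(t)\to0$. Let $w\colon[0,\infty)\to\mathbb R^d$ be locally bounded, with $w\in\dot v+\beta A^{f_1}v$ almost everywhere. Assume that:*

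(a) *$\Pi(s,t):=-\langle w(t)-w(s),v(t)-v(s)\rangle\ge0$ for all $s,t$, and $\inf\{\Pi(s,t):s\le p_k,\ t\ge q_k\}\to\infty$;*

(b) *$\langle w(t),v(t)\rangle\le4(1+t)^{-2}$;*

(c) *$\langle w(t),y\rangle$ is bounded below, uniformly for $t\ge0$ and $y$ in any compact subset of $\{y_d>0\}$.*

*Then there is an admissible system on $K=E\times K_1\subset E\times\mathbb R^d$, with this $\beta$ and $f((u,v),(u',v'))=f_1(v,v')$, which has a trajectory satisfying $(\mathcal P)$.*

*Proof.* Put $C_2=20(4+5C_0)$. Delete finitely many $s_k$, so that all $\delta_k\ge16$ and $\Pi\ge C_2$ on long pairs. Take $U$ from Lemma 4.1 and set

$$\rho(t)=1+\frac4{1+t},\qquad u=\rho U,\qquad x=(u,v),\qquad e=(e_0,0).$$

We have $\|u\|\le5$, $\|\dot u\|\le4+5C_0$ and $\dot u-\Lambda^*u\rightharpoonup0$. By (b),

$$b(t):=-\langle\dot u,u\rangle-\langle w,v\rangle=-\rho\dot\rho-\langle w,v\rangle\ge0.$$

**Step 1. A monotone set.** By the *pairing* of $(x,\xi)$ and $(x',\xi')$ we mean $\langle\xi-\xi',x-x'\rangle$. Let

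$$G_1=\{(x(t),(-\dot u(t),-w(t))):t\ge0\}.$$

The pairing of two of its points is $\Pi(s,t)-\langle\dot u(t)-\dot u(s),u(t)-u(s)\rangle$. On long pairs it is nonnegative, by the choice of $C_2$. For a short pair and small $r\ge0$,

$$\|u(t+r)-u(s+r)\|^2=(\rho(s+r)-\rho(t+r))^2+2\rho(s+r)\rho(t+r)(1-\vartheta(t-s)).$$

This is nonincreasing in $r$, since $\rho$ is positive, decreasing and convex. So the pairing is again nonnegative.

Next let $\mathbf n=(0,\dots,0,1)\in\mathbb R^d$ and

$$G_2=\{((z,0),(\Lambda z,-\nu(z)\mathbf n)):z\in E\},$$

with $\nu(z)\ge0$ to be chosen. This set is monotone, and its pairing with $G_1$ is

$$b(t)+\big[\langle\dot u(t)-\Lambda^*u(t),z\rangle+\langle\Lambda z,z\rangle\big]+\nu(z)v_d(t).$$

The bracket vanishes if $z=0$. Otherwise it is positive for large $t$. On the remaining compact interval $v_d$ has a positive minimum. A large $\nu(z)$ therefore makes the pairing nonnegative for all $t$.

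Finally, let $r_0=2\sup\|v\|$ and

$$G_3=\{((0,y),(0,\lambda(\|y\|)y)):y_d\ge r_0\},$$

where $\lambda\ge0$ is nondecreasing. This set is monotone. Its pairing with $G_2$ is $\langle\Lambda z,z\rangle+\lambda(\|y\|)\|y\|^2+\nu(z)y_d\ge0$. Its pairing with $G_1$ is

$$b(t)+\langle w(t),y\rangle+\lambda(\|y\|)\langle y,y-v(t)\rangle\ge\langle w(t),y\rangle+\lambda(\|y\|)r_0^2/2.$$

By (c), we can choose $\lambda$ so that this is always nonnegative.

**Step 2. The bifunction $g$.** Let $A$ be a maximal monotone extension of $G_1\cup G_2\cup G_3$. The convex hull of its domain contains the open half-space $O=E\times\{y_d>0\}$. A maximal monotone operator is defined and locally bounded on the interior of the convex hull of its domain [16]. Since $S_f=E\times\{0\}$, we get $K\subset O\cup S_f\subset\operatorname{dom}A$.

If $(\xi_1,\xi_2)\in A(z,0)$, comparison with $G_2$ gives $\langle\xi_1-\Lambda z',z-z'\rangle\ge0$ for all $z'\in E$. Hence $\xi_1=\Lambda z$.

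For $x,y\in K$, define

$$g(x,y)=\sup_{\xi\in Ax}\langle\xi,y-x\rangle.$$

By monotonicity of $A$, this is finite and satisfies (H$_2$). Conditions (H$_1$) and (H$_4$) are clear. Also $Ax\subset A^gx$ on $K$, so $\operatorname{dom}A^g=K$.

The monotone operator $A^g+N_{S_f}$ contains the maximal monotone operator $(z,0)\mapsto\{\Lambda z\}\times\mathbb R^d$, so the two coincide. As $\Lambda$ is injective, $S=\{0\}$.

**Step 3. Upper hemicontinuity.** Let $x,x',y\in K$ and $x_n=x+\mu_n(x'-x)$, with $\mu_n\searrow0$. If all three points lie in $S_f$, then (H$_3$) holds, because $g((z,0),(z',0))=\langle\Lambda z,z'-z\rangle$.

Otherwise one of them lies in $O$. Suppose that (H$_3$) fails. Then there are such a sequence $(\mu_n)$, a number $\delta>0$ and $\xi_n\in Ax_n$ with

$$\langle\xi_n,y-x_n\rangle\ge g(x,y)+\delta. \tag{16}$$

We claim that $(\xi_n)$ is bounded. This is clear if $x\in O$. For any $o\in O$, monotonicity against a ball about $o$ on which $A$ is bounded gives constants $\varepsilon,C>0$ with

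$$\varepsilon\|\xi_n\|+\langle\xi_n,o-x_n\rangle\le C.$$

If $y\in O$, take $o=y$ and use (16). If $x'\in O$, take $o=x'$ and use $\langle\xi_n,x'-x_n\rangle\ge(1-\mu_n)\langle\xi,x'-x\rangle$ for a fixed $\xi\in Ax$. This proves the claim. A weak cluster point of $(\xi_n)$ belongs to $Ax$ by maximality, which contradicts (16).

**Step 4. Conclusion.** The bifunction $f$ inherits (H$_1$)–(H$_4$) and $(\mathcal C_2)$ from $f_1$, so the system is admissible. Since $(-\dot u,-w)\in A^gx$ and $w-\dot v\in\beta A^{f_1}v$, the curve $x$ solves (2). Property $(\mathcal P)$ follows from Lemma 4.1(ii), because $\rho\to1$ and $v\to0$. □

### 4.2. The quadratic penalty

**Theorem 4.3.** *Let $\beta>0$ be of class $C^1$. Suppose that, for all large $k$,*

$$s_{k+1}\le2s_k\qquad\text{and}\qquad\frac{\dot\beta}{\beta}\ge\frac{20\ln s_k}{\delta_k}\ \text{ on }[s_k,s_{k+1}]. \tag{17}$$

*Then some admissible system with penalty $\beta$ has a trajectory satisfying $(\mathcal P)$. In this system $K$ is a half-space, and $f(x,y)=\psi(y)-\psi(x)$, where $\psi$ is half the squared distance to the boundary hyperplane.*

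*Proof.* We apply Proposition 4.2 with $d=1$, $K_1=[0,\infty)$ and $f_1(v,v')=(v'^2-v^2)/2$. By (17), $\dot\beta/\beta\ge3/t$ for large $t$. Hence $\int_0^\infty dt/\beta<\infty$. This gives $(\mathcal C_2)$, since $\beta\mathcal G_{f_1}(0,p/\beta)\le p^2/(2\beta)$.

Choose $t_0\ge1$ so that, on $[t_0,\infty)$, we have $\lambda(t):=2\beta(t)-4/t\ge t$ and the function $Y_*=2t^2/\lambda$ is nonincreasing. Solve

$$\dot Y=-\lambda(Y-Y_*),\qquad Y(t_0)=Y_*(t_0).$$

Then $Y\ge Y_*>0$, and so $Y$ is nonincreasing. For $t\ge t_0$, put $v=\sqrt Y/t^2$ and $w=1/\sqrt Y$. Differentiation gives $\dot v+\beta v=w$. For $t<t_0$, put $w=0$ and $v(t)=v(t_0)\exp\int_t^{t_0}\beta$, so that the same equation holds.

Now $v$ decreases to zero, $w\ge0$ is nondecreasing, and $wv=t^{-2}\mathbf 1_{t\ge t_0}$. This gives (b), (c) and $\Pi\ge0$. It also gives $\Pi(s,t)\ge\Pi(p_k,q_k)$ for $s\le p_k$ and $t\ge q_k$.

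Let $k$ be large and let $m_k=s_k+\delta_k/2$. As $Y_*\le Y_*(m_k)$ on $[m_k,q_k]$ and $\int_{m_k}^{q_k}\lambda\ge s_k$, the equation for $Y$ yields

$$Y(q_k)\le Y_*(m_k)+e^{-s_k}Y(m_k).$$

We also have $Y(p_k)\ge\max\{Y_*(p_k),Y(m_k)\}$. By (17), $\beta(m_k)\ge s_k^5\beta(p_k)$. Hence

$$\frac{Y(q_k)}{Y(p_k)}\le\frac{Y_*(m_k)}{Y_*(p_k)}+e^{-s_k}=O(s_k^{-5}).$$

Thus $v(q_k)/v(p_k)\to0$, and $w(q_k)/w(p_k)$ is at least a positive multiple of $s_k^{5/2}$. Since $p_k\le2s_k$,

$$\Pi(p_k,q_k)=\frac1{p_k^2}\Big(\frac{w(q_k)}{w(p_k)}-1\Big)\Big(1-\frac{v(q_k)}{v(p_k)}\Big)\to\infty.$$

This proves (a). □

### 4.3. A lower level that is not 3-monotone

**Theorem 4.4.** *Let $\beta(t)=(1+t)^9$. For every increasing sequence $(s_k)$ with gaps tending to infinity, and every $(\alpha_k)\subset[0,1]$, some admissible system with penalty $\beta$ has a trajectory satisfying $(\mathcal P)$.*

*Proof.* We apply Proposition 4.2 with $d=2$. Let $\mathcal J(v_1,v_2)=(-v_2,v_1)$, and take

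$$K_1=\{v:v_1^2\le v_2\le v_1\},\qquad f_1(v,v')=\langle\mathcal Jv,v'\rangle+\tfrac14(v_1'^4-v_1^4).$$

Conditions (H$_1$)–(H$_4$) hold. Since $f_1(v,0)=-v_1^4/4=-f_1(0,v)$, we have $S_{f_1}=\{0\}$. As $\|v\|\le2v_1$ on $K_1$, we also have $\mathcal G_{f_1}(0,p)=O(\|p\|^{4/3})$. So $(\mathcal C_2)$ follows from $\int_0^\infty\beta^{-1/3}<\infty$.

With $\tau=1+t$, put

$$v=(\tau^{-3},\tau^{-4}),\qquad w=\dot v+\beta\mathcal Jv+\beta\,(v_1^3,0)=\dot v+(-\tau^5,\tau^6)+(1,0).$$

Then $\langle w,v\rangle\le\tau^{-3}$, which gives (b). The dominant term $\tau^6y_2$ of $\langle w,y\rangle$ gives (c).

The term $\dot v$ contributes nonnegatively to $\Pi$, because both coordinates of $v$ are decreasing and convex. The constant term contributes nothing. Writing $\sigma=1+s$, we obtain

$$\Pi(s,t)\ge(\beta(t)-\beta(s))\langle\mathcal Jv(t),v(s)\rangle=\frac{(\tau^9-\sigma^9)(\tau-\sigma)}{(\tau\sigma)^4}\ge9(t-s)^2,$$

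by the inequality of arithmetic and geometric means. This proves (a). □

**Remark 4.5.** Take $s_k=k^c$ and $\alpha_k=1$ in Theorem 4.4. Then (4) holds, but $X_n\rightharpoonup e\notin S$. So Theorem 3.3 fails for general monotone $f$, for every $c>1$.

**Remark 4.6.** In both examples, every orbit of the limit flow $\dot z+\Lambda z=0$ converges weakly to $0$. Indeed, $t\mapsto\langle\Lambda z(t),z(t)\rangle$ is integrable and Lipschitz, so it tends to zero. This quadratic form is weakly lower semicontinuous and vanishes only at $0$. The failure is therefore not inherited from the limit flow.

## 5. Applications

### 5.1. The exact threshold

**Theorem 5.1.** *Let $c>1$, and let $\beta\colon[0,\infty)\to(0,\infty)$ be of class $C^1$. Assume that*

$$\kappa=\lim_{t\to\infty}\frac{t^{1-1/c}\,\dot\beta(t)}{\beta(t)\ln t}$$

*exists in $[0,+\infty]$. The following are equivalent:*

(i) *for every trajectory of every admissible system with penalty $\beta$ and 3-monotone $f$, the means* (3) *converge weakly to a solution of* (1);

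(ii) *$c$ is not an integer, and $\ln\beta(k^c)=o(\ln k!)$.*

*If $\kappa>0$, there are systems of the form in Theorem 4.3 for which the means converge weakly to a non-solution, and others for which they have no weak limit.*

*Proof.* Integration gives $\ln\beta(k^c)/\ln k!\to c^2\kappa$. So the growth condition in (ii) means $\kappa=0$, and Theorem 3.3 shows that (ii) implies (i).

If $c$ is an integer, take $K=\mathbb R^2$, $f=0$ and $g(x,y)=2\pi\langle\mathcal Jx,y-x\rangle$. Then $S=\{0\}$ and $x(k^c)=x(0)$, so (i) fails.

If $\kappa>0$, there is $\varepsilon>0$ such that $\dot\beta/\beta\ge\varepsilon t^{1/c-1}\ln t$ for large $t$. Choose an integer $m\ge40/\varepsilon$ and put $s_k=(mk)^c$. Then $\delta_k\ge ms_k^{1-1/c}$, and (17) holds for large $k$. If $i\to\infty$ through integers not divisible by $m$, the distance from $i^c$ to $\{s_k\}$ tends to infinity. The trajectory of Theorem 4.3 therefore satisfies

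$$X_n-\Big(\frac1n\sum_{k\le n/m}\alpha_k\Big)e\rightharpoonup0.$$

For $\alpha_k=1$, the weak limit of $X_n$ is $e/m\notin S$. If $(\alpha_k)$ has no Cesàro limit, then $(X_n)$ has no weak limit. □

**Example 5.2.** Let $c>1$ be a noninteger. If $\beta(t)=\exp(t^a)$ for large $t$, with $a>0$, then (i) holds exactly when $a\le1/c$. If $\beta(t)=\exp(t^{1/c}\ln^bt)$ for large $t$, it holds exactly when $b<1$.

### 5.2. Bounded upper-level operators

The next result shows that the singular behaviour of $g$ in Theorem 4.3 is needed. Its proof is an almost-orbit comparison in the sense of [1].

**Proposition 5.3.** *Consider an admissible system with $g(x,y)=\langle Ax,y-x\rangle$, where $A\colon H\to H$ is monotone, continuous and bounded on bounded sets. Suppose that $f(y,z)\le-\frac12d(y,S_f)^2$ for $y\in K$ and $z\in S_f$, and that $\int_0^\infty dt/\beta<\infty$. Then $X_n\rightharpoonup\bar x$ for every trajectory and every noninteger $c>1$.*

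*Proof.* Write $d(t)=d(x(t),S_f)$. By Lemma 2.1(i), $\beta d^2\in L^1$. The Cauchy–Schwarz inequality then gives $d\in L^1$.

Let $y$ solve $\dot y+Ay+N_{S_f}(y)\ni0$ on $[t_0,\infty)$, starting from the projection of $x(t_0)$ onto $S_f$. It is bounded independently of $t_0$, and $\|\dot y\|\le\|Ay\|$ almost everywhere [8, Théorème 3.1]. Thus $p=-\dot y-Ay\in N_{S_f}(y)$ satisfies $\|p\|\le C$, with $C$ independent of $t_0$. Testing (2) at $y(t)$ gives

$$\frac d{dt}\frac12\|x-y\|^2\le\beta f(x,y)+\langle p,x-y\rangle\le-\frac\beta2d^2+Cd\le\frac{C^2}{2\beta}.$$

Given $\varepsilon>0$, we can therefore choose $t_0$ so that $\|x-y\|\le\varepsilon$ on $[t_0,\infty)$.

The proof of Theorem 3.3 applies unchanged on a half-line $[t_0,\infty)$. Apply it to $y$, with $K=S_f$, zero lower-level bifunction and constant penalty. The sampled means and the time averages of $y$ then have the same weak limit, which lies within $\varepsilon$ of $\bar x$. Hence every weak cluster point of $(X_n)$ lies within $2\varepsilon$ of $\bar x$. Since $\varepsilon$ is arbitrary, $X_n\rightharpoonup\bar x$. □

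## 6. Conclusion and perspective

Ergodic convergence of (2) requires only that the penalty be large enough. Convergence of the sampled means also requires that it not grow too fast. For 3-monotone lower levels, regular penalties and noninteger $c>1$, the dividing line is factorial growth of $\beta(k^c)$. For general monotone lower levels, no sequence of times with gaps tending to infinity works for all admissible systems, even with the penalty $(1+t)^9$.

Two questions remain open. We do not know whether $(\mathcal P)$, with $s_k=k^c$ and $\alpha_k=1$, can occur when $\mathbb R_+(K-S_f)$ is a closed subspace, for instance when $K=H$. We have also not determined the least exponent that can replace $9$ in Theorem 4.4.
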